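# The Worst-Case Cost of Improving on Least Squares for Total Effects in Linear SEMs Known up to an MPDAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear structural equation model with independent errors on $p$ variables, whose causal DAG is known up to an MPDAG $\mathcal G$. Guo and Perković showed that $\mathcal G$-regression is efficient among regular estimators based on the sample covariance. We study what it costs to do better, for an identified point intervention. The cost is governed by $N$, the number of possible parent sets of vertices on causal paths from treatment to outcome. For every MPDAG with $N>p^4$, we construct models with one oscillating error density whose semiparametric bound is below the variance of $\mathcal G$-regression by any prescribed power of $p$. Yet $N/\mathrm{poly}(p)$ moments, of any kind, give no constant-factor gain on most of these models. If $N\ge\exp(p^{\gamma})$ for some $\gamma>0$ and learning with errors is hard for polynomial-size circuits, no polynomial-time estimator gains a constant factor on average, at any polynomial sample size. Conversely, under polynomial bounds on conditioning, fourth moments and smoothness, $N\,\mathrm{poly}(p)$ moments and $N\,\mathrm{poly}(n)$ time suffice to attain a non-degenerate bound.

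**Keywords:** structural equation model, background knowledge, semiparametric efficiency, computational lower bound

## 1. Introduction

A linear structural equation model (SEM) expresses each variable as a linear function of its parents in a DAG $\mathcal D$, plus an independent error. Often $\mathcal D$ is only known to lie in the class $[\mathcal G]$ represented by a maximally oriented partially directed acyclic graph (MPDAG). For this setting, Guo and Perković (2022) proposed $\mathcal G$-regression. Its asymptotic variance $V_{\mathcal G}$ is the smallest among regular estimators that use only the sample covariance.

With non-Gaussian errors, the semiparametric bound $V^*$ can be much smaller than $V_{\mathcal G}$. Guo and Perković accept this loss on practical grounds. Their estimator also ignores how the undirected edges of $\mathcal G$ are oriented. These two features raise two questions.

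**Cost.** How many moments, and how much computation, does it take to improve on $\mathcal G$-regression?

**Background knowledge.** Once the effect is identified, is there any use in orienting more edges?

We answer both for point interventions, in the worst case over SEMs. Let $N$ be the number of pairs $(v,\mathrm{Pa}(v,\mathcal D))$ such that $\mathcal D\in[\mathcal G]$ and $v\ne A$ lies on a directed path in $\mathcal D$ from the treatment $A$ to the outcome $Y$.

- For every MPDAG with $N>p^4$ and every $a\ge1$, there is a family of SEMs with $V_{\mathcal G}\approx1$ and $V^*\le p^{-a}$. Any $N/p^{O(a)}$ moments leave the variance near 1 for most of its members (Theorem 3). This result is unconditional.
- Assume that learning with errors (LWE) is hard and $N\ge\exp(p^\gamma)$. At polynomial sample sizes, $\mathcal G$-regression is then asymptotically optimal among all polynomial-time estimators, on average over that family (Theorem 4).
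- Under polynomial regularity bounds, $N\,\mathrm{poly}(p)$ moments and $N\,\mathrm{poly}(n)$ time suffice to attain $V^*$ (Theorem 5).

For example, take a randomized treatment and $m$ later measurements, including $Y$, whose causal order is unknown. Then $N=(m+1)2^{m-2}$, and $\mathcal G$-regression is the simple regression of $Y$ on $A$. Revealing the order reduces $N$ to $m$. It changes neither $V_{\mathcal G}$ nor $V^*$, but it makes $V^*$ reachable in polynomial time.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, which are proved in Sections 5–7. The graphical proofs are in the Appendix.

## 2. Related work

Henckel, Perković and Maathuis (2022) found the best adjustment estimator in linear SEMs. Guo and Perković (2022) extended the comparison to all regular functions of the sample covariance. They also noted that a semiparametric efficient estimator could be built in principle by estimating error scores. For a single regression this is classical (Bickel, 1982), and Newey (1988) does it with a growing list of moments. Our upper bound follows that approach. Its purpose is to show that $N$ is the right parameter. Mareis, Sturma and Drton (2026) study semiparametric inference for half-trek estimators in linear SEMs.

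Hoyer et al. (2008) characterized which orientations are identifiable when Gaussian and non-Gaussian errors are mixed. Our hard instances are such mixtures. The effect in them is already identified, so the estimator is never asked to orient an edge.

Our lower bounds borrow several tools. Hiding a non-Gaussian direction in Gaussian data underlies the bounds of Diakonikolas, Kane and Stewart (2017). The link between periodic hidden directions and lattice problems, including the rejection sampling used below, is due to Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022). The hybrid argument for binary secrets of high entropy is from Goldwasser et al. (2010). Dimension bounds through orthogonal functions are standard; see Barron (1993).

Computational limits for a single regression with non-Gaussian noise are studied by Diakonikolas et al. (2025) and Compton and Schramm (2026). The obstruction here has a different source. It is created by the undirected edges, persists at every polynomial sample size, and holds with the exact variance of $\mathcal G$-regression.

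## 3. Linear SEMs, buckets and mediator families

### 3.1 Model and block-recursive form

We observe $n$ iid copies of $X\in\mathbb R^p$, where $X=\Gamma^\top X+\varepsilon$ and $\Gamma$ is supported on the edges of some $\mathcal D\in[\mathcal G]$. The errors $\varepsilon_v$ are independent, with mean zero and variances $\sigma_v^2$. Faithfulness is not assumed. Write $\Sigma=\operatorname{cov}X$. The total effect $\tau$ of a single vertex $A$ on $Y$ is assumed to be identified from $\mathcal G$ (Perković, 2020).

The *buckets* $B_k$ are the connected components of the undirected part of $\mathcal G$. We use the following facts from Guo and Perković (2022, §§3.4 and 4).

1. The buckets can be ordered so that all edges between them point forward.
2. All vertices of $B_k$ have the same parents $\mathrm{Pa}(B_k)$ outside $B_k$. This is the *restrictive property*.
3. Let $\Lambda$ have blocks $\Lambda_k=\Gamma_{\mathrm{Pa}(B_k),B_k}(I-\Gamma_{B_k,B_k})^{-1}$ and zeros elsewhere. With $Z_k=(I-\Gamma_{B_k,B_k})^{-\top}\varepsilon_{B_k}$,
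$$X_{B_k}=\Lambda_k^\top X_{\mathrm{Pa}(B_k)}+Z_k,\qquad \tau=[(I-\Lambda)^{-1}]_{AY}.\tag{1}$$

Each bucket lies in a chain component of the CPDAG. Hence its skeleton is chordal, and it contains no unshielded collider of $\mathcal D$ (Andersson, Madigan and Perlman, 1997).

Define
$$t=(I-\Lambda)^{-\top}e_A,\qquad c=(I-\Lambda)^{-1}e_Y,\qquad w=(I-\Gamma)^{-1}e_Y,$$
$$h_k=t_{\mathrm{Pa}(B_k)}^\top\Sigma_{\mathrm{Pa}(B_k)}^{-1}X_{\mathrm{Pa}(B_k)},$$
and write $c_k=c_{B_k}$. Then $\partial\tau/\partial\Lambda_{ij}=t_ic_j$ and $c_k^\top Z_k=\sum_{v\in B_k}w_v\varepsilon_v$.

### 3.2 Mediator families

A *mediator family* is a pair $(v,\mathrm{Pa}(v,\mathcal D))$, where $\mathcal D\in[\mathcal G]$ and $v\neq A$ lies on a directed path from $A$ to $Y$ in $\mathcal D$. We allow $v=Y$. Let $\mathcal M$ be the set of mediator families and $N=|\mathcal M|$. If $N=0$ then $\tau=0$, so we assume $N\geq1$. If $\mathcal G$ is a DAG, then $N\le p$.

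**Lemma 1.**

(a) *The set $\mathcal M$ can be listed in time $Np^{O(1)}$.*

(b) *There are a bucket $B$, a clique $L\subseteq B$ of the skeleton, a vertex $v\in L$, a path $\pi$ from $A$ to $Y$, and a collection $\mathcal S$ of at least $N/p^4$ equal-sized subsets of $L\setminus\{v\}$, with the following properties.*

- *The path $\pi$ meets $L$ only at $v$. Its vertices from $A$ to $v$ lie in distinct buckets, and $v\ne A$.*
- *For each $S\in\mathcal S$ there is $\mathcal D_S\in[\mathcal G]$ in which $\pi$ is directed and $\mathrm{Pa}(v,\mathcal D_S)\cap B=S$.*

## 4. Efficiency theory

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 4.1 Gradients

Suppose $\varepsilon_v$ has a positive $C^1$ density $f_v$ whose score $\phi_v=-f_v'/f_v$ is Lipschitz. Let $I_v=\mathbb E\phi_v(\varepsilon_v)^2$. Integration by parts gives
$$\mathbb E[F(\varepsilon_v)\phi_v(\varepsilon_v)]=\mathbb EF'(\varepsilon_v)\quad\text{for Lipschitz }F.\tag{2}$$
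In particular, $\mathbb E\phi_v=0$ and $\mathbb E\phi_v'=I_v\ge\sigma_v^{-2}$.

A *gradient* is a mean-zero function in $L^2$ whose inner product with the score of each smooth submodel of SEMs on $\mathcal D$ equals the derivative of $\tau$ along that submodel. The influence function of a regular, asymptotically linear estimator is a gradient (Bickel et al., 1993, §3.3).

The influence function of $\mathcal G$-regression is $\sum_kh_k\,c_k^\top Z_k$. We compare it with
$$\Psi^*=\sum_kh_k\psi_k^*(Z_k),\qquad \psi_k^*(Z_k)=\sum_{v\in B_k}w_v\phi_v(\varepsilon_v)/I_v.$$
Their variances are
$$V_{\mathcal G}=\sum_k\mathbb Eh_k^2\sum_{v\in B_k}w_v^2\sigma_v^2,\qquad V^*=\sum_k\mathbb Eh_k^2\sum_{v\in B_k}w_v^2/I_v.\tag{3}$$

**Lemma 2.** *If each $\psi_k$ is Lipschitz with $\mathbb E\psi_k(Z_k)=0$ and $\mathbb E\nabla\psi_k(Z_k)=c_k$, then $\sum_kh_k\psi_k(Z_k)$ is a gradient. The smallest variance of a gradient is $V^*$. In particular, $V^*$ is unchanged when $\mathcal G$ is replaced by $\mathcal D$.*

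*Proof.* Parametrize by $\Lambda$ and the laws of the $Z_l$. Scores for the law of $Z_l$ are mean-zero functions of $Z_l$. The score for an entry $\Lambda_{ij}$ of $\Lambda_l$ is $X_is_j(Z_l)$, where $-s$ is the gradient of the log density of $Z_l$.

For $k\ne l$, both kinds of score are orthogonal to $h_k\psi_k$, by integrating out the later of $Z_k$ and $Z_l$. For $k=l$, the first kind is orthogonal because $\mathbb Eh_k=0$. The second kind gives $\mathbb E[h_kX_i]\,\mathbb E\partial_j\psi_k=t_ic_j$. This proves the first claim.

Since $\mathbb E\phi_v'=I_v$, we have $\mathbb E\nabla\psi_k^*=c_k$. Thus $\Psi^*$ is a gradient. It is also a linear combination of scores for $\Lambda$, so every gradient differs from it by a function orthogonal to it. ∎

For a linear space $\mathcal F$ of functions, let $V(\mathcal F,P)$ be the infimum of the variances of the gradients at $P$ that lie in $\mathcal F$. Suppose a regular estimator is a differentiable function of the sample averages of some square-integrable functions. By the delta method, its asymptotic variance is at least $V(\mathcal F,P)$, where $\mathcal F$ is spanned by those functions and the constant. So $\dim\mathcal F$ counts moments. The sample covariance corresponds to $\mathcal F=\operatorname{span}\{1,x_ix_j\}$.

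For an integer $M\ge p$, let $\mathcal P(\mathcal G,M)$ consist of the SEMs on DAGs in $[\mathcal G]$ such that
$$M^{-1}I\preceq\Sigma\preceq MI,\qquad \mathbb E\varepsilon_v^4\le M,\qquad \phi_v\text{ is }M\text{-Lipschitz},\qquad V^*\ge M^{-1}.$$

### 4.2 Main results

**Theorem 3 (Moments).** *Let $N>p^4$ and $a\ge1$, and take $\mathcal S$ from Lemma 1. There are SEMs $P_{S,\tau}$ on $\mathcal D_S$, for $S\in\mathcal S$ and $\tau\in[1,2]$, with the following properties.*

(i) *$P_{S,\tau}$ has total effect $\tau$ and belongs to $\mathcal P(\mathcal G,p^{\lceil Ca\rceil})$. Its covariance does not depend on $S$, and*
$$|V_{\mathcal G}-1|\le p^{-a},\qquad V^*\le p^{-a}.$$

(ii) *Fix $\tau$ and any space $\mathcal F$ with $\dim\mathcal F\le N/(Cp^{4a+9})$. For all but a fraction $1/p$ of the sets $S\in\mathcal S$,*
$$V(\mathcal F,P_{S,\tau})\ge1-4p^{-a}.$$

The space $\mathcal F$ may be chosen knowing the true covariance and everything else about the construction except $S$.

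The next result covers arbitrary estimators. Write $\mathbb T=\mathbb R/\mathbb Z$.

**LWE assumption.** Let $d\to\infty$. Let $m$ and a prime $q$ be polynomially bounded in $d$, and let $2\sqrt d/q\le\alpha<1$. Draw $\mathbf A\in\mathbb Z_q^{m\times d}$ and $s\in\mathbb Z_q^d$ uniformly, and $\eta\sim\mathcal N(0,\alpha^2I_m)$. Then polynomial-size circuits distinguish $(\mathbf A,\mathbf As/q+\eta\bmod1)$ from $(\mathbf A,\mathrm{Unif}(\mathbb T^m))$ only with advantage $d^{-\omega(1)}$.

This is the usual decisional assumption, in its non-uniform form. Regev (2009) relates it to worst-case lattice problems. As is customary, real numbers are carried to polynomially many digits and rounding is suppressed in the notation.

**Theorem 4 (Time).** *Assume LWE, and fix $\gamma>0$ and $a\ge1$. Consider MPDAGs with $p\to\infty$ and $N\ge\exp(p^\gamma)$, and sample sizes $n\to\infty$ with $n\le p^{O(1)}$. Draw $S$ uniformly from $\mathcal S$, $\tau$ uniformly from $[1,2]$, and the data from $P_{S,\tau}$. If $\hat\tau$ is computed from the data by randomized circuits of size $p^{O(1)}$, then for every $x>0$,*
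$$\limsup\ \Pr(\sqrt n\,|\hat\tau-\tau|\le x)\le2\Phi(x)-1.$$
*Consequently $\liminf n\,\mathbb E(\hat\tau-\tau)^2\ge1$.*

No regularity is required of $\hat\tau$. The circuits may depend on $\mathcal G$ and on the construction.

**Theorem 5 (Attainability).**

(i) *There is a space $\mathcal F$ of dimension at most $NM^{50}$, determined by $(\mathcal G,A,Y,M,\Sigma)$, such that $V(\mathcal F,P)\le(1+C/M)V^*$ for every $P\in\mathcal P(\mathcal G,M)$ with covariance $\Sigma$.*

(ii) *For $n\ge M^C$, there is an estimator that uses only $(\mathcal G,A,Y,M)$ and the data, runs in time $Nn^{O(1)}$, and satisfies*
$$\sup_{P\in\mathcal P(\mathcal G,M)}\ \sup_x\left|P\Big(\sqrt{n/V^*}\,(\hat\tau-\tau)\le x\Big)-\Phi(x)\right|\le C/M.$$
*The same bound holds for $\mathcal G$-regression with $V_{\mathcal G}$ in place of $V^*$.*

**Corollary 6 (Background knowledge).** *In the setting of Theorem 4, let $n\ge p^{Ca}$. Given $\mathcal G$, $\mathcal G$-regression attains the bound of Theorem 4. Given $\mathcal D_S$, a polynomial-time estimator is asymptotically normal with variance at most $p^{-a}/n$. That variance is also attainable given only $\mathcal G$, in time $Nn^{O(1)}$.*

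*Proof.* By Theorem 3(i), Theorem 5 applies with $M=p^{\lceil Ca\rceil}$. Apply it to $\mathcal G$, and then to the graph $\mathcal D_S$, which has at most $p$ mediator families. By Lemma 2, $V^*$ is the same in both cases. ∎

## 5. Hiding a parent set

Take $B,L,v,\pi,\mathcal S$ from Lemma 1. Since $|\mathcal S|>1$, the common size $\kappa$ of its members is positive, and $p\ge3$. Let $u\in\mathrm{Pa}(B)$ be the vertex before $v$ on $\pi$. Set
$$\rho=\tfrac16p^{-a-1},\qquad b=\frac{\rho}{1+\kappa\rho},\qquad \sigma^2=1+b,\qquad \nu=p/b,$$
so that $1/\rho\le\nu\le12p^{a+2}$. On $\mathbb R^L$, define
$$Q=I+\rho\mathbf 1\mathbf 1^\top,\qquad r_S=e_v-b\mathbf 1_S.$$
If $W\sim\mathcal N(0,Q)$, then $r_S^\top W$ is the residual of $W_v$ on $W_S$, and it has variance $\sigma^2$.

**The non-Gaussian error.** With $\theta=2\pi\nu\sigma$, let
$$g(x)=1+\tfrac12\cos(2\pi\nu x)+\xi(x),\qquad \xi(x)=\tfrac12e^{-\theta^2/2}\{\theta^2-1-\theta^2\sqrt e\cos(x/\sigma)\}.$$
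Since $\theta\ge2\pi p$, we have $|\xi|,|\xi'|,|\xi''|\le e^{-p}$, and hence $1/3\le g\le2$.

For a standard normal $G$, we have $\mathbb E\cos(yG)=e^{-y^2/2}$ and $\mathbb E[(G^2-1)\cos(yG)]=-y^2e^{-y^2/2}$. Apply these at $y=\theta$ and $y=1$. They show that $g$ times the $\mathcal N(0,\sigma^2)$ density is a symmetric density $f$ with variance exactly $\sigma^2$.

The score of $f$ is $x/\sigma^2-g'/g$, which is $C\nu^2$-Lipschitz. Also $\int\cos(2\pi\nu x)f(x)\,dx\ge1/4-e^{-p}\ge1/5$. Using $F(x)=\sin(2\pi\nu x)$ in (2), Cauchy–Schwarz shows that the Fisher information of $f$ is at least $(2\pi\nu/5)^2\ge\nu^2$.

**The model.** Define $P_{S,\tau}$ as follows, with all noise terms independent.

- $X_A$ and the variables outside $\pi\cup L$ are standard normal.
- Each variable on $\pi$ other than $X_A$ and $X_v$ equals its predecessor plus $\mathcal N(0,\rho)$ noise.
- $X_L=\tau X_ue_v+W$, where $W$ has density $g(r_S^\top\,\cdot\,)$ with respect to $\mathcal N(0,Q)$.

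Let $P_{0,\tau}$ be the Gaussian law obtained by replacing $g$ with 1.

**Proof of Theorem 3(i).** The DAG $\mathcal D_S$ totally orders the clique $L$, and the predecessors of $v$ are exactly $S$. Under $\mathcal N(0,Q)$, the successive regression residuals of $W$ in this order are independent. The factor $g$ changes only the law of the residual $r_S^\top W$, and it preserves its mean and variance. By the restrictive property, $u$ is a parent of every vertex of $L$.

Therefore $P_{S,\tau}$ is an SEM on $\mathcal D_S$ in which $\varepsilon_v\sim f$ and all other errors are Gaussian. It has the covariance of $P_{0,\tau}$, and its total effect is $\tau$.

In this model $t=\operatorname{cov}(X,X_A)$, so $h_k$ is the linear projection of $X_A$ on $X_{\mathrm{Pa}(B_k)}$. Hence $\mathbb Eh_k^2\le1$ for all $k$, and $h_k=0$ for the bucket of $A$. For the bucket $B$,
$$\mathbb Eh_k^2\ge1/\operatorname{var}X_u\ge1/(1+p\rho).$$
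Moreover $w_v=1$, and the errors other than $\varepsilon_A$ and $\varepsilon_v$ contribute at most $\rho+4p\rho$ to $\operatorname{var}X_Y$. By (3),
$$1-p\rho\le V_{\mathcal G}\le1+6p\rho,\qquad (C\nu^2)^{-1}\le V^*\le\nu^{-2}+5p\rho\le6p\rho=p^{-a}.$$

Finally, the noise terms in the three bullets have a joint covariance with eigenvalues in $[\rho,2]$. The linear map from them to $X$ has norm at most $2p$, and its inverse has norm at most 3. So the eigenvalues of $\Sigma$ lie in $[\rho/9,8p^2]$. The errors have bounded fourth moments and $C\nu^2$-Lipschitz scores. This gives the stated class. ∎

## 6. Lower bounds

### 6.1 Proof of Theorem 3(ii)

Fix $\tau$. Use subscripts $S$ and $0$ for $P_{S,\tau}$ and $P_{0,\tau}$, and regard $W=X_L-\tau X_ue_v$ as a function of $X$. The density ratio of these laws is $g(r_S^\top W)\in[1/3,2]$, so they have the same square-integrable functions. We may assume that $\mathcal F$ consists of such functions. Let $\Pi$ be the orthogonal projection onto $\mathcal F$ in $L^2(P_{0,\tau})$.

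**Step 1: the gradient condition.** The submodel $\tau\mapsto P_{S,\tau}$ has score
$$\ell-\frac{\zeta_S}{g(r_S^\top W)},\qquad\text{where }\ell=X_u(Q^{-1}W)_v,\quad \zeta_S=X_u\,g'(r_S^\top W).$$
Under $P_{S,\tau}$, the vector $W$ has covariance $Q$ and is independent of $X_u$. Thus $\|\ell\|_S^2=\mathbb EX_u^2\,(Q^{-1})_{vv}\le1+p\rho$. Any gradient $\psi\in\mathcal F$ at $P_{S,\tau}$ therefore satisfies
$$1=\mathbb E_S[\psi\ell]-\mathbb E_0[\psi\zeta_S]\le\|\psi\|_S\left(1+p^{-a}+\sqrt3\,\|\Pi\zeta_S\|_0\right).\tag{4}$$

**Step 2: near orthogonality.** For $S\ne S'$, both $r_S+r_{S'}$ and $r_S-r_{S'}$ have norm at least $b$. Since $Q\succeq I$ and $\nu b=p$, the Gaussian characteristic function gives
$$\left|\mathbb E_0[\sin(2\pi\nu r_S^\top W)\sin(2\pi\nu r_{S'}^\top W)]\right|\le e^{-2\pi^2p^2}.$$
There are at most $2^p$ sets, so the Gram matrix of these sines has operator norm at most 2. Now $g'(x)=-\pi\nu\sin(2\pi\nu x)+\xi'(x)$ and $\mathbb EX_u^2\le2$. For every unit vector $(\lambda_S)$, it follows that
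$$\Big\|\sum_S\lambda_S\zeta_S\Big\|_0\le\sqrt2\left(\sqrt2\,\pi\nu+2^{p/2}e^{-p}\right)\le8\nu.$$

**Step 3: counting.** By duality, $\sum_S\langle\zeta_S,F\rangle_0^2\le64\nu^2$ for every $F$ with $\|F\|_0=1$. Summing over an orthonormal basis of $\mathcal F$ gives
$$\sum_S\|\Pi\zeta_S\|_0^2\le64\nu^2\dim\mathcal F.$$
Hence $\sqrt3\,\|\Pi\zeta_S\|_0>p^{-a}$ for at most $Cp^{4a+4}\dim\mathcal F$ sets. Under the assumed dimension bound, this number is at most $N/p^5\le|\mathcal S|/p$. For all other sets, (4) gives $\|\psi\|_S^2\ge(1+2p^{-a})^{-2}\ge1-4p^{-a}$. ∎

### 6.2 Proof of Theorem 4

Call two sequences of laws *indistinguishable* if all polynomial-size circuits have advantage $o(1)$ between them. Put $m=4n$, $L'=L\setminus\{v\}$ and $\sigma_0^2=(\log2)/(2\pi^2)$.

**Step 1: parent sets as secrets.** Let $T$ be uniform on $\mathbb T^{m\times L'}$, let $S$ be uniform on $\mathcal S$, and let $\eta_0\sim\mathcal N(0,\sigma_0^2I_m)$. We claim that
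$$(T,\ T\mathbf 1_S+\eta_0\bmod1)\tag{5}$$
is indistinguishable from a uniform pair. We follow the argument of Goldwasser et al. (2010).

Take $d=\lceil p^{\gamma/2}\rceil$, $\alpha=1/(mp)$, and a prime $q\in[2\sqrt d/\alpha,4\sqrt d/\alpha]$. These parameters are allowed by the LWE assumption. Draw $\mathbf A\in\mathbb Z_q^{m\times d}$ and $\mathbf B\in\mathbb Z_q^{d\times L'}$ uniformly, and let $\mathbf E$ have iid $\mathcal N(0,\alpha^2)$ entries. Modify (5) in four stages.

1. Replace $T$ by $\mathbf{AB}/q+\mathbf E\bmod1$. This is undetectable by LWE, applied one column at a time with the most favorable $S$ wired into the circuit. The second component becomes $\mathbf A(\mathbf B\mathbf 1_S)/q+\mathbf E\mathbf 1_S+\eta_0$.

2. Replace $\mathbf E\mathbf 1_S$ by an independent $\eta\sim\mathcal N(0,\alpha^2I_m)$. Conditionally on everything except $\eta_0$, this shifts the mean of a Gaussian vector. The total variation cost is at most $\mathbb E\|\mathbf E\mathbf 1_S-\eta\|/\sigma_0\le\alpha\sqrt{mp}/\sigma_0=o(1)$.

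3. Replace $\mathbf B\mathbf 1_S$ by an independent uniform $s\in\mathbb Z_q^d$. As $q$ is prime, $\Pr(\mathbf B\mathbf 1_S=\mathbf B\mathbf 1_{S'})=q^{-d}$ whenever $S\neq S'$. The leftover hash lemma (Håstad et al., 1999) then bounds the distance between $(\mathbf B,\mathbf B\mathbf 1_S)$ and $(\mathbf B,s)$ by $\frac12(q^d/|\mathcal S|)^{1/2}$. This is $o(1)$, because $d\log q=o(p^\gamma)$ and $\log|\mathcal S|\ge p^\gamma-4\log p$.

4. All $|L'|+1$ columns are now LWE samples with independent secrets, the last with the extra noise $\eta_0$. Replace them by uniform columns one at a time.

This proves the claim.

**Step 2: generating the errors.** Given one row $(T_i,y_i)$ of a pair, draw independent standard normals $G_0$ and $G_v$. For $j\in L'$, draw a standard normal $G_j$ conditioned on
$$p(\sqrt\rho\,G_0+G_j)\equiv T_{ij}\pmod1.$$
This is a one-dimensional discrete Gaussian, which can be sampled in polynomial time with exponentially small error. Put $W_j=\sqrt\rho\,G_0+G_j$ for $j\in L$. Accept $W$ with probability
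$$\tfrac12\{1+\cos2\pi(\nu W_v-y_i)\}.$$

By Poisson summation, $\mathcal N(0,p^2)$ modulo 1 has density $1+O(e^{-2\pi^2p^2})$. So, up to an exponentially small total variation error, we may take $W\sim\mathcal N(0,Q)$ and $T_i=pW_{L'}\bmod1$.

If the pair is uniform, the acceptance probability given $W$ is $1/2$. Accepted vectors then have law $\mathcal N(0,Q)$.

Under (5), we have $\nu W_v-y_i\equiv\nu r_S^\top W-\eta_{0i}$. Since $e^{-2\pi^2\sigma_0^2}=1/2$, the acceptance probability given $S$ and $W$ is
$$\tfrac12\{1+\tfrac12\cos(2\pi\nu r_S^\top W)\}.$$
Accepted vectors then have the law specified in Section 5, up to total variation $O(e^{-p})$.

In both cases each row is accepted with probability $1/2+o(1)$. Thus the $4n$ rows yield $n$ accepted vectors with probability tending to one. Draw $\tau$ uniformly and generate the remaining variables as in Section 5, which does not require $S$. By Step 1, the joint law of $\tau$ and the sample under $P_{S,\tau}$ is indistinguishable from that under $P_{0,\tau}$. In particular, the two probabilities of the event $\sqrt n|\hat\tau-\tau|\le x$ differ by $o(1)$.

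**Step 3: the Gaussian model.** Under $P_{0,\tau}$, the likelihood in $\tau$ is proportional to a normal density with precision
$$J_n=(Q^{-1})_{vv}\sum_{i=1}^n\big(X_u^{(i)}\big)^2.$$
Its center $\bar\tau$ has law $\mathcal N(\tau,1/J_n)$ given $J_n$. Also $J_n/n\to1$ in probability.

The posterior is $\mathcal N(\bar\tau,1/J_n)$ restricted to $[1,2]$, and the mass removed by the restriction tends to zero in probability. So every interval of length $2x/\sqrt n$ has posterior probability at most $2\Phi(x)-1+o_P(1)$. Taking expectations proves the first claim.

The second claim follows from Fatou's lemma applied to $\int_0^\infty2x\Pr(\sqrt n|\hat\tau-\tau|>x)\,dx$. ∎

## 7. Attaining the bound

Let $P\in\mathcal P(\mathcal G,M)$. The variances $\sigma_v^2$ and the matrices $\Omega_k=\operatorname{cov}Z_k$ are Schur complements of principal submatrices of $\Sigma$, so their eigenvalues lie in $[1/M,M]$. It follows that $I-\Gamma$, $I-\Lambda$ and their inverses have norm at most $M$. Hence $|w_v|\le M$ and $\mathbb Eh_k^2\le M^3$. By (2), $1/M\le I_v\le M$.

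Call a bucket *active* if it is entered by a directed path from $A$ whose vertices lie in distinct buckets. All other buckets have $t_{\mathrm{Pa}(B_k)}=0$, so sums over $k$ below run over active buckets. If $v$ lies in an active bucket and $w_v\ne0$, then $(v,\mathrm{Pa}(v,\mathcal D))\in\mathcal M$.

### 7.1 A dictionary of moments

Put $R=M^{12}$. Consider a mediator family with vertex $v\in B_k$ and parents $S$ inside $B_k$. Let $r_{v,S}^\top Z_k$ be the linear residual of coordinate $v$ of $Z_k$ on the coordinates in $S$. The vector $r_{v,S}$ is determined by $\Sigma$. For the true parent set, $r_{v,S}^\top Z_k=\varepsilon_v$ and $\|r_{v,S}\|\le M$.

The dictionary $(\chi_j)$ of bucket $k$ consists of the functions
$$z\mapsto\cos\frac{\pi l\,(r_{v,S}^\top z+R)}{2R},\qquad 0\le l\le R^4,$$
over all its mediator families.

**Proof of Theorem 5(i).** Expand $\phi_v$ on $[-R,R]$ as $\sum_{l\ge0}a_{vl}\cos\{\pi l(x+R)/(2R)\}$. Parseval's identity for $\phi_v'$ gives $\sum_ll^2a_{vl}^2\le R^2M^2$. Since $\mathbb E\phi_v=0$, we also have $|\phi_v(x)|\le M(|x|+\sqrt M)$, so $|a_{v0}|\le2RM$. By Cauchy–Schwarz,
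$$\sum_l|a_{vl}|\le4RM,\qquad\sum_{l>R^4}|a_{vl}|\le M/R.$$
The full series is $M$-Lipschitz on $\mathbb R$, so it differs from $\phi_v$ by at most $2M(|x|-R)_+\le2Mx^2/R$. Its truncation $\bar\phi_v$ at $l=R^4$ therefore satisfies $\|\bar\phi_v-\phi_v\|_2\le3M^2/R$ in $L^2(P)$.

Let $\beta^\circ$ place weights $w_va_{vl}/I_v$ on the true families and zero elsewhere. Then $\|\beta^\circ\|_1\le4M^4R\le R^2$. Define
$$\psi_k^\circ(z)=c_k^\top z+\sum_j\beta_j^\circ\{\chi_j(z)-z^\top\mathbb E\nabla\chi_j(Z_k)\},$$
so that $\mathbb E\nabla\psi_k^\circ=c_k$. By (2),
$$\psi_k^\circ(Z_k)-\psi_k^*(Z_k)=\sum_{v\in B_k}\frac{w_v}{I_v}\Big\{(\bar\phi_v-\phi_v)(\varepsilon_v)-\varepsilon_v\,\mathbb E[(\bar\phi_v-\phi_v)\phi_v]\Big\}.$$
The bounds above and $V^*\ge1/M$ now give
$$\|\psi_k^\circ-\psi_k^*\|_2\le\frac{6M^6}{R},\qquad\sum_k\|h_k\|_2\,\|\psi_k^\circ-\psi_k^*\|_2\le6M^{-3}\sqrt{V^*}.\tag{6}$$

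By Lemma 2, $\sum_kh_k(\psi_k^\circ-\mathbb E\psi_k^\circ)$ is a gradient. By (6), its variance is at most $(1+6M^{-3})^2V^*$. It lies in the span of the functions $h_k\chi_j(Z_k)$ and the polynomials of degree at most two. This space has dimension at most $N(R^4+1)+(p+1)^2\le NM^{50}$. ∎

### 7.2 The estimator

Split the sample into parts of sizes $n_0$, $n_0$ and $n_1=n-2n_0$, where $n_0=\lceil n^{3/4}\rceil$. Write $\mathbb P_2$ and $\mathbb P_3$ for averages over the last two parts.

1. Compute the sample covariance $\tilde\Sigma$ of the first part. A tilde denotes the plug-in version of any quantity determined by $\Sigma$. Thus $\tilde\tau$ is $\mathcal G$-regression and $\tilde Z_k=X_{B_k}-\tilde\Lambda_k^\top X_{\mathrm{Pa}(B_k)}$.

2. For each active bucket, let
$$\psi_\beta(z)=\tilde c_k^\top z+\sum_j\beta_j\{\tilde\chi_j(z)-z^\top\mathbb P_2\nabla\tilde\chi_j(\tilde Z_k)\}.$$
Run $n$ Frank–Wolfe steps to minimize $\mathbb P_2\psi_\beta(\tilde Z_k)^2$ over $\|\beta\|_1\le R^2$. Call the resulting function $\hat\psi_k$.

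3. Return $\hat\tau=\tilde\tau+\mathbb P_3U$, where $U=\sum_k\tilde h_k\hat\psi_k(\tilde Z_k)$.

By Lemma 1(a), the running time is $Nn^{O(1)}$.

**Proof of Theorem 5(ii).** Let $\delta=n_0^{-1/2}$. The notation $O_M(\cdot)$ hides a factor $M^C$. After Step 1, expectations refer to a fresh observation.

**Step 1: the pilot.** We have $\mathbb E\|\tilde\Sigma-\Sigma\|_F^2\le\mathbb E\|X\|^4/n_0$. By Markov's inequality, $\|\tilde\Sigma-\Sigma\|=O_M(\delta)$ with probability at least $1-1/M$. Work on this event.

Every population matrix that we invert has an inverse of norm at most $M$. For $n\ge M^C$, the resolvent identity thus shows that $\tilde\Lambda,\tilde t,\tilde c$, all $\tilde r_{v,S}$, and the coefficients of $\tilde h_k$ have error $O_M(\delta)$. In particular, $\tilde Z_k-Z_k$ is $O_M(\delta)$ in $L^4$. Uniformly over feasible $\beta$, the value $\psi_\beta(0)$ and the first two derivatives of $\psi_\beta$ are $O_M(1)$.

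**Step 2: uniform convergence.** For $J$ functions with envelope $F$, symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\max_{j\le J}|\mathbb P_2F_j-\mathbb EF_j|\le2\{2\log(2J)\,\mathbb EF^2/n_0\}^{1/2}.$$
Apply this, over all buckets, to the partial derivatives of the $\tilde\chi_j$ and to all pairwise products among the $\tilde\chi_j$ and the coordinates of $\tilde Z_k$. Here $\log J=O_M(1)$ because $N\le p2^p$, and $\mathbb EF^2=O_M(1)$. With probability at least $1-1/M$, all these averages have error $O_M(\delta)$. Work on this event too.

Each $\psi_\beta$ is a combination of dictionary elements and coordinates, with coefficients of $\ell_1$ norm $O_M(1)$. By construction, $\mathbb P_2\nabla\psi_\beta(\tilde Z_k)=\tilde c_k$. Together with Step 1, this gives, uniformly in $\beta$,
$$\mathbb E\nabla\psi_\beta(Z_k)=c_k+O_M(\delta),\qquad\mathbb P_2\psi_\beta(\tilde Z_k)^2=\mathbb E\psi_\beta(Z_k)^2+O_M(\delta).\tag{7}$$
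It also gives $\|\psi_{\beta^\circ}(Z_k)-\psi_k^\circ(Z_k)\|_2=O_M(\delta)$.

**Step 3: the fitted function.** By (2), $\mathbb E[\psi\psi_k^*]$ is a linear function of $\mathbb E\nabla\psi$ with coefficients $O_M(1)$. Since $\mathbb E\nabla\psi_k^*=c_k$, (7) yields $\mathbb E[(\psi_\beta-\psi_k^*)\psi_k^*]=O_M(\delta)$. Therefore
$$\mathbb P_2\psi_\beta(\tilde Z_k)^2=\|\psi_k^*\|_2^2+\|\psi_\beta-\psi_k^*\|_2^2+O_M(\delta).$$
For a least squares objective, $n$ Frank–Wolfe steps leave an error of at most $16/n$ times its maximum on the feasible set (Jaggi, 2013, Theorem 1). This error is $O_M(\delta)$. Comparing with $\beta^\circ$,
$$\|\hat\psi_k-\psi_k^*\|_2\le\|\psi_k^\circ-\psi_k^*\|_2+O_M(\delta^{1/2}).$$
Now use (6), Step 1, and the independence of $h_k$ and $Z_k$. We obtain
$$\|U-\Psi^*\|_2\le6M^{-3}\sqrt{V^*}+O_M(\delta^{1/2}).\tag{8}$$

**Step 4: the bias.** Let $\Delta=\Lambda-\tilde\Lambda$, so that $\tilde Z_k=Z_k+\Delta_k^\top X_{\mathrm{Pa}(B_k)}$. Expand $\hat\psi_k$ around $Z_k$. The zeroth-order term contributes nothing, because $\tilde h_k$ has mean zero and is independent of $Z_k$. By (7),
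$$\mathbb EU=\sum_k\mathbb E[\tilde h_kX_{\mathrm{Pa}(B_k)}^\top]\,\Delta_k\,\mathbb E\nabla\hat\psi_k(Z_k)+O_M(\delta^2)=t^\top\Delta c+O_M(\delta^2).$$
By (1), $\tau-\tilde\tau=t^\top\Delta\tilde c$. The conditional bias of $\hat\tau$ is therefore $O_M(\delta^2)=O_M(n^{-3/4})$.

**Step 5: normal approximation.** For $n\ge M^C$, Step 4 and (8) show that
$$\sqrt{n_1}(\hat\tau-\tau)-\sqrt{n_1}\,\mathbb P_3\Psi^*$$
has conditional $L^2$ norm at most $7M^{-3}\sqrt{V^*}$. It exceeds $\sqrt{V^*}/M$ in absolute value with probability at most $49M^{-4}$. We also have $\mathbb E|\Psi^*|^3=O_M(1)$, $V^*\ge1/M$ and $n_1/n=1-O(n^{-1/4})$. The Berry–Esseen theorem gives the claim.

For $\mathcal G$-regression, apply Step 1 to the whole sample. The identity $\tilde\tau-\tau=t^\top(\tilde\Lambda-\Lambda)\tilde c$ shows that its error is the sample mean of $\sum_kh_kc_k^\top Z_k$, plus $O_M(1/n)$. Since $V_{\mathcal G}\ge V^*\ge1/M$, Berry–Esseen applies again. ∎

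## 8. Final remarks

- **Is stopping at second moments justified?** In the worst case it is, when $N$ is large. On the models of Section 5, a one percent gain takes as many moments as full efficiency, up to a polynomial factor.

- **How special are the hard models?** They have one non-Gaussian error, whose density oscillates at a frequency polynomial in $p$, and many coefficients may be zero. We make no hardness claim for a fixed error law such as the logistic. The exponents in Theorem 5 are not optimized, and its estimator is not proposed for practical use.

- **What remains open?** The number of moments is determined up to polynomial factors for every MPDAG. For running time, we have an algorithm that is polynomial when $N$ is, and conditional hardness when $N\ge\exp(p^\gamma)$. The range in between is not settled by the LWE assumption used here.

## Appendix: Proof of Lemma 1

We start with two observations.

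**(O1)** *If $v$ is the vertex of a mediator family, then $\mathcal G$ has a directed path from $A$ to $v$ whose vertices lie in distinct buckets.*

Take a directed path from $A$ through $v$ to $Y$ in some $\mathcal D\in[\mathcal G]$. Give its edges coefficient 1 and all other edges coefficient 0. Then $\tau=1$, so row $A$ of $\Lambda$ is nonzero by (1). Hence the path leaves the bucket of $A$ at its first step. On the part of the path from $A$ to $v$, keep only the last vertex in each bucket. By the restrictive property, consecutive kept vertices are joined by directed edges of $\mathcal G$.

**(O2)** *An unshielded path that starts with $v\to x$ and is directed in one DAG of $[\mathcal G]$ is directed in every DAG of $[\mathcal G]$ containing $v\to x$.*

This holds because Markov equivalent DAGs have the same unshielded colliders.

*Proof of (a).* Consider each vertex $v\neq A$ reachable from $A$ as in (O1). If $v=Y$, list all its possible parent sets.

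Otherwise, consider each orientation $v\to x$ allowed by $\mathcal G$. Choose one DAG in $[\mathcal G]$ containing it. Test whether $v\to x$ starts an unshielded directed path to $Y$ in that DAG, by a search over pairs of consecutive vertices. If it does, list the parent sets of $v$ over all DAGs in $[\mathcal G]$ containing $v\to x$.

By (O2), only mediator families are listed. A shortest directed path is unshielded, so every mediator family is listed, at most $p$ times.

To list parent sets, orient one undirected edge at $v$ in both ways, close under Meek's rules, and recurse. The same branching is used by Guo and Perković (2021). Every undirected edge of an MPDAG takes both orientations in its class (Meek, 1995), so no branch is empty. The depth is at most $p$, and distinct leaves give distinct parent sets.

*Proof of (b).* For each mediator family, choose a DAG that witnesses it. Let $v$ be its vertex, $B$ the bucket of $v$, and $S$ the parents of $v$ in $B$. Since $B$ contains no unshielded collider, $S\cup\{v\}$ is a clique. Record four labels:

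- the vertex $v$;
- a maximal clique $L$ of $B$ containing $S\cup\{v\}$;
- the size of $S$;
- the successor $x$ of $v$ on a shortest directed path to $Y$ in the witness, with $x=v$ if $v=Y$.

A chordal graph on at most $p$ vertices has at most $p$ maximal cliques. So at least $N/p^4$ families share all four labels. Let $\mathcal S$ consist of their sets $S$, which are distinct by the restrictive property, and let $\mathcal D_S$ be their witnesses.

Fix the chosen shortest path from $v$ to $Y$ in one witness. It has no chord, since by acyclicity a chord would point forward and shorten it. By (O2), it is directed in every $\mathcal D_S$. Being chordless, it meets $L$ only within $\{v,x\}$.

If $x\ne v$, remove $x$ from $L$. No $S\in\mathcal S$ contains $x$, because $x$ is a child of $v$ in every witness. Prepending the path from (O1), whose other vertices lie in earlier buckets, gives $\pi$. ∎
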